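\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Exact Controllability of the Conditional Law for McKean--Vlasov Stochastic Differential Equations with Common Noise}
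\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which random probability measures can be the terminal conditional law of a controlled McKean--Vlasov stochastic differential equation (SDE) with common noise. Controls and targets are square integrable, the controls may be unbounded, and the coefficient of the idiosyncratic noise is bounded and need not be controlled.

If the drift and the common noise coefficient are linear and time independent, then all uniformly non-degenerate targets can be reached exactly, from all initial laws, if and only if three rank conditions of Peng type hold. The idiosyncratic noise does not enter these conditions, and the targets may be purely atomic. For nonlinear equations in which the control can prescribe both the drift and the common noise coefficient, a target is reachable whenever the logarithm of its width is integrable. This is also necessary if the idiosyncratic noise is uniformly elliptic and the target is known, up to translation, before the terminal time.

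For additive noises and control in the drift only, we characterize the much smaller set of reachable targets by finite entropy and a condition on the speed at which the target is revealed.
\end{abstract}

\noindent\textit{Mathematics Subject Classification (2020):} 93B05, 93E03, 49N80, 60H10, 60H30.\\
\textit{Keywords and phrases:} exact controllability, McKean--Vlasov SDE, controlled common noise, conditional law, planning problem, convex order.

\tableofcontents

\section{Introduction}
The subject of this paper is the following steering problem. Given a random probability measure $\nu$ on $\R^d$ that is determined by the common noise up to time $T$, find an admissible control $\alpha$ such that
\begin{equation}\label{eq:goal}
    \cL(X_T\mid\cF^0_T)=\nu\qquad\text{almost surely},
\end{equation}
where the state solves
\begin{equation}\label{eq:state}
    \mathrm{d}X_t=A(t,X_t,\mu_t,\alpha_t)\dd t+B(t,X_t,\mu_t,\alpha_t)\dd W^1_t+C(t,X_t,\mu_t,\alpha_t)\dd W^0_t,\qquad X_0=x_0 .
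\end{equation}
The idiosyncratic noise $W^1$ and the common noise $W^0$ are independent Brownian motions of dimensions $d$ and $d_0\geq1$. The filtration $\cF^0$ is generated by $W^0$, and $\mu_t=\cL(X_t\mid\cF^0_t)$. A control is admissible if it is $\R^n$-valued, progressively measurable and square integrable. If \eqref{eq:goal} can be achieved, we call $\nu$ reachable. Our main results on this problem are Theorems \ref{thm:rank} and \ref{thm:nonlinear}.

The theory of exact controllability of SDEs goes back to Peng \cite{Peng}. He showed that a linear SDE can be steered to every square integrable random variable if and only if the control acts surjectively on the noise coefficient and a rank condition of Kalman type holds. Mean-field versions were studied by Goreac \cite{Goreac}, and a recent infinite-dimensional result is \cite{LuWang}. The condition on the noise can be avoided by giving up square integrability in time \cite{LYZ}. Goreac, Li and Zhang \cite{GLZ} also weaken it by asking only for a prescribed normal law.

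Without common noise, steering a law is a classical subject. A drift of finite energy takes Brownian motion to a given law exactly when this law has finite relative entropy \cite{Follmer,Lehec}. Related questions are the planning problem for mean-field games \cite{Porretta}, the controllability of Fokker--Planck equations \cite{Barbu} and optimal transport under McKean--Vlasov dynamics \cite{HT}.

Less is known for conditional laws and random targets. Bouchard, Djehiche and Kharroubi \cite{BDK} describe, by a geometric PDE, the initial laws from which the conditional law can be brought into a given deterministic set. Bertucci \cite{Bertucci} proves controllability of the continuity equation for certain classes of randomly moving targets. For a single point with controlled velocity, the reachable random targets were determined by Bank, Soner and Vo\ss{} \cite{BSV}. We know of no earlier criterion for \eqref{eq:goal} with a general target.

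Our starting point is the maximum principle of Spille and Stannat \cite{SS} for \eqref{eq:state}. They observe that a spike variation of length $\epsilon$ in the coefficient $C$ moves the conditional law by $\sqrt\epsilon$, whereas a spike in $A$ or $B$ is largely averaged out. This is why a third adjoint process appears in their optimality condition. It suggests that control of $C$ has much more power over the conditional law than control of the drift, and we determine how much.

The obstacle is the idiosyncratic noise. Split $[0,T)$ into intervals of length $T2^{-k}$. Cancelling the noise of one interval by a drift costs an energy of order one, so cancelling all of it costs infinite energy. For the same reason, one cannot fix an arbitrary random variable with conditional law $\nu$ and then solve a backward SDE as in \cite{Peng}: its martingale integrand with respect to $W^1$ will not be $B$.

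We therefore store the noise in the choice of the terminal state. Every particle has a provisional destination with conditional law $\nu$. After each interval it redraws this destination with a small probability, from a version of $\nu$ that is tilted in the direction of the noise it has just received. The tilts average out over the population, so the conditional law is unchanged. For the single particle, the expected destination moves by the amount of the noise. The outcome of the redrawing must be independent of $W^0$, to preserve the conditional law, and yet be revealed by $W^0$, so that a control in $C$ can follow it. We obtain both by adding a private key to the common noise modulo one, as in a one-time pad. Linear tilts of a measure are familiar from Eldan's stochastic localization \cite{Eldan}, and the iteration is in the spirit of convex integration.

The results are stated in terms of the width $w(\nu)$, the smallest mean absolute deviation of a one-dimensional projection of $\nu$. Throughout, the coefficients are Lipschitz, $B$ is bounded and $\nu$ has a finite expected second moment.
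\begin{enumerate}[(i)]
    \item For linear, time independent $A$ and $C$, all targets with width bounded away from zero are reachable from all initial laws if and only if Peng's rank conditions hold for the two systems that govern the conditional mean and the deviation from it when $B=0$ (Theorem \ref{thm:rank}).
    \item If the control can prescribe $A$ and $C$, then $\E[\log^+(1/w(\nu))]<\infty$ suffices. For uniformly elliptic $B$ this is also necessary when $\nu$ is known up to translation before time $T$. For general targets we give a sufficient and, again for uniformly elliptic $B$, a necessary series test. Their thresholds differ by a logarithmic factor (Theorem \ref{thm:nonlinear}).
    \item For $A=\alpha$, $B=I$ and constant $C$, we characterize all reachable targets (Theorem \ref{thm:drift}). They must have finite entropy, and for $C\neq0$ none of them is deterministic.
\end{enumerate}
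In (i) and (ii) no regularity of $\nu$ is needed, either in space or as a function of $W^0$. It has long been known that uniformly elliptic diffusions can have singular marginals \cite{FK}. Here the singular marginal is prescribed and random.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:linear} treats the equation without idiosyncratic noise, and Section \ref{sec:resampling} contains the redrawing step. In Section \ref{sec:main} we construct the control and prove the main theorems. Section \ref{sec:drift} deals with uncontrolled common noise. In Section \ref{sec:example} we look at the simplest model and compute the least drift energy needed for a deterministic target.

\section{Preliminaries}\label{sec:prelim}
We use the product setting of \cite{SS}. The space $\Omega^0$ carries $W^0$ and its filtration $\cF^0$. The space $\Omega^1$ carries $W^1$, an independent square integrable $x_0$, and the filtration $\cF^1$ they generate. On $\Omega=\Omega^0\times\Omega^1$ we put
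\[
    \cF_t:=\cF^0_t\vee\cF^1_t,\qquad \cG_t:=\cF^0_T\vee\cF^1_t ,
\]
all $\sigma$-algebras being augmented. Controls are $\cF$-progressive, and no further randomization is available.

Integration over $\Omega^1$ is denoted by $\E^1$; it is the conditional expectation given $\cF^0_T$. A random variable or process is \emph{centered} if $\E^1$ annihilates it. Note that $W^1$ is a $\cG$-Brownian motion. The operator $\E^1$ annihilates stochastic integrals against $W^1$ and commutes with those against $W^0$.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ or of $L^2(\Omega\times[0,T])$, and $\W_2$ for the Wasserstein distance on $\cP_2(\R^d)$. The letter $K$ denotes constants that may change from line to line. If a probability measure $\rho$ has a finite first moment, then $\bar\rho$ is its mean and $\rho^\circ$ is its translate with mean zero.

\begin{definition}
    A target is an $\cF^0_T$-measurable random probability measure $\nu$ on $\R^d$ with $\E\int|y|^2\,\nu(\mathrm{d}y)<\infty$. The width of a probability measure $\rho$ with finite first moment is
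    \[
        w(\rho):=\min_{|e|=1}\int|e\cdot y|\,\rho^\circ(\mathrm{d}y).
    \]
\end{definition}
Thus $w(\rho)=0$ exactly when $\rho$ is concentrated on an affine hyperplane. The next assumption is in force throughout.

\begin{assumption}\label{ass:basic}
    The coefficients $A,B,C$ are measurable and Lipschitz in $(x,\mu,u)\in\R^d\times\cP_2(\R^d)\times\R^n$, uniformly in $t$. The functions $B$, $A(\cdot,0,\delta_0,0)$ and $C(\cdot,0,\delta_0,0)$ are bounded.
\end{assumption}
Then \eqref{eq:state} has a unique solution with $\E\sup_t|X_t|^2<\infty$ for every admissible control (cf.\ \cite{DPT}, Theorem A.3). We will consider two types of coefficients.

\begin{assumption}[Linear case]\label{ass:linear}
    The drift and the columns $C^j$ of $C$ are given, with constant matrices, by
    \[
        A=A_xx+A_\mu\bar\mu+A_uu,\qquad C^j=C^j_xx+C^j_\mu\bar\mu+C^j_uu,\qquad j=1,\dots,d_0 .
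    \]
\end{assumption}

\begin{assumption}[Fully actuated case]\label{ass:full}
    There is a measurable $\R^n$-valued map $\Upsilon$ such that
    \[
        (A,C)\big(t,x,\mu,\Upsilon(t,x,\mu,a,c)\big)=(a,c)\qquad\text{for all }t,x,\mu\text{ and }(a,c)\in\R^d\times\R^{d\times d_0}.
    \]
    It is Lipschitz in $(x,\mu,a,c)$, uniformly in $t$, and $\Upsilon(\cdot,0,\delta_0,0,0)$ is bounded.
\end{assumption}
Assumption \ref{ass:full} holds, for instance, for $u=(a,c)$, $A=A_0(t,x,\mu)+a$ and $C=C_0(t,x,\mu)+c$. In the linear case, the first rank condition is
\begin{itemize}
    \item[(R1)] The map $C_u=(C_u^1,\dots,C_u^{d_0}):\R^n\to\R^{d\times d_0}$ is onto.
\end{itemize}
If it holds, fix a linear right inverse $z\mapsto\sum_jR_jz^j$ of $C_u$, let $N$ be the orthogonal projection onto $\ker C_u$, and set
\begin{gather*}
    G:=A_uN,\qquad M_j:=A_uR_j\quad(j=1,\dots,d_0),\\
    M_0:=A_x-\sum_{j}M_jC^j_x,\qquad \bar M_0:=A_x+A_\mu-\sum_jM_j(C^j_x+C^j_\mu).
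\end{gather*}
Sums over $j$ always run from $1$ to $d_0$. The other two conditions are
\begin{itemize}
    \item[(R2)] No proper subspace of $\R^d$ contains the range of $G$ and is invariant under $M_0,M_1,\dots,M_{d_0}$.
    \item[(R3)] The same holds with $\bar M_0$ in place of $M_0$.
\end{itemize}

Finally, we fix the times and intervals
\[
    t_k:=T(1-2^{-k})\quad(k\geq0),\qquad I_k:=[t_{k-1},t_k]\quad(k\geq1).
\]
Since $\int_{t_k}^T|a_s|\dd s\leq\sqrt T\sum_{i>k}2^{-i/2}\|a\|_{L^2(I_i)}$, Young's convolution inequality gives the Hardy inequality
\begin{equation}\label{eq:hardy}
    \sum_{k\geq0}2^k\Big(\int_{t_k}^T|a_s|\dd s\Big)^2\leq K\int_0^T|a_s|^2\dd s .
\end{equation}

\section{The Equation without Idiosyncratic Noise}\label{sec:linear}
In this section and the next, Assumption \ref{ass:linear} and (R1) hold. The material of this section is Peng's argument \cite{Peng}, which we need with an estimate for short time intervals. For $B=0$ and centered states and controls, the state equation becomes
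\begin{equation}\label{eq:noisefree}
    \mathrm{d}x_s=(A_xx_s+A_uu_s)\dd s+\sum_j(C^j_xx_s+C^j_uu_s)\dd W^{0,j}_s .
\end{equation}
The substitution
\begin{equation}\label{eq:subst}
    u=\sum_jR_j(z^j-C^j_xx)+Nv
\end{equation}
turns it into
\begin{equation}\label{eq:bsde}
    \mathrm{d}x_s=\Big(M_0x_s+\sum_jM_jz^j_s+Gv_s\Big)\dd s+\sum_jz^j_s\dd W^{0,j}_s .
\end{equation}
Every $u$ is of the form \eqref{eq:subst}: take $z^j=C^j_xx+C^j_uu$ and $v=u-\sum_jR_jC^j_uu$.

Define the matrix-valued adjoint process $\Phi_{t,s}$, $s\geq t$, by
\[
    \mathrm{d}\Phi_{t,s}=-\Phi_{t,s}\Big(M_0\dd s+\sum_jM_j\dd W^{0,j}_s\Big),\qquad\Phi_{t,t}=I .
\]
It is invertible and independent of $\cF_t$. The suprema in $s$ of $|\Phi_{t,s}|$ and $|\Phi_{t,s}^{-1}|$ have all moments, uniformly in $t$. By It\^o's formula,
\[
    \mathrm{d}(\Phi_{t,s}x_s)=\Phi_{t,s}Gv_s\dd s+\sum_j\Phi_{t,s}(z^j_s-M_jx_s)\dd W^{0,j}_s .
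\]
For square integrable solutions the stochastic integral is a martingale, which gives the duality relation
\begin{equation}\label{eq:duality}
    x_t=\E\Big[\Phi_{t,t'}x_{t'}-\int_t^{t'}\Phi_{t,s}Gv_s\dd s\,\Big|\,\cF_t\Big],\qquad t\leq t'.
\end{equation}
It remains true if a term $\beta_s\dd W^1_s$ with bounded $\beta$ is added to \eqref{eq:bsde}. We set
\[
    \Pi_t\zeta:=\E[\Phi_{t,T}\zeta\mid\cF_t],\qquad \Lambda(\tau):=\int_0^\tau\E[\Phi_{0,s}GG^*\Phi_{0,s}^*]\dd s .
\]
The conditional Cauchy--Schwarz inequality gives $\|\Pi_t\zeta\|\leq K\|\zeta\|$.

\begin{lemma}\label{lem:gram}
    If (R2) holds, then $\Lambda(\tau)$ is invertible, and there is an integer $r\geq1$ with $|\Lambda(\tau)^{-1}|\leq K\tau^{-r}$ for all $\tau\in(0,T]$.
\end{lemma}
\begin{proof}
    Suppose $e^*\Lambda(\tau)e=0$. Let $V$ be the space of all $y\in\R^d$ such that, almost surely, $e^*\Phi_{0,s}y=0$ for all $s\leq\tau$. It contains the range of $G$. If $y\in V$, then the drift and the martingale integrands of $e^*\Phi_{0,s}y$ vanish, so $M_0y,\dots,M_{d_0}y\in V$. By (R2), $V=\R^d$, and $s=0$ gives $e=0$. Hence $\det\Lambda>0$ on $(0,T]$.

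    The second moments of $\Phi_{0,s}$ solve a linear ODE with constant coefficients. So $\Lambda$ extends to an entire function, and $\det\Lambda$ vanishes to finite order at $0$. Cramer's rule gives the bound.
\end{proof}
From now on, $r$ is the smallest such integer.

\begin{lemma}\label{lem:steer}
    Let (R2) hold and $0\leq t<t'\leq T$.
    \begin{enumerate}[(i)]
        \item For $\zeta\in L^2(\cG_t)$, some control $u$ steers \eqref{eq:noisefree} from $x_t=\Pi_t\zeta$ to $x_T=\zeta$ and satisfies $\|u\|\leq K\|\zeta\|$.
        \item For $\xi\in L^2(\cF_t)$, some control $u$ steers \eqref{eq:noisefree} from $x_t=\xi$ to $x_{t'}=0$ and satisfies $\|u\|^2\leq K(t'-t)^{-r}\|\xi\|^2$.
    \end{enumerate}
    The constant does not depend on $t,t'$. The processes $x$ and $u$ are centered if the datum is centered, and $\cF^0$-adapted if the datum is $\cF^0_T$-measurable.
\end{lemma}
\begin{proof}
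    In the filtration $(\cF^0_s\vee\cF^1_t)_{s\geq t}$, the Brownian motion $W^0$ has the representation property. Given $v$ and a terminal value, \eqref{eq:bsde} is therefore a well-posed linear backward SDE for $(x,z)$ in this filtration. By the standard estimate, the control \eqref{eq:subst} is bounded in norm by $K$ times the sum of the norms of $v$ and of the terminal value.

    For (i), take $v=0$ and $x_T=\zeta$. Then \eqref{eq:duality} gives $x_t=\Pi_t\zeta$. For (ii), take $x_{t'}=0$ and
    \[
        v_s=-G^*\Phi_{t,s}^*\Lambda(t'-t)^{-1}\xi .
    \]
    Then \eqref{eq:duality} gives $x_t=\xi$, and $\|v\|^2=\E[\xi^*\Lambda(t'-t)^{-1}\xi]$ is bounded by Lemma \ref{lem:gram}. The last statement follows from uniqueness, since $(\E^1x,\E^1z)$ solves the backward equation with $\E^1$ applied to the data.
\end{proof}
Under (R3), the same lemma holds for \eqref{eq:noisefree} with $A_x+A_\mu$ and $C^j_x+C^j_\mu$ in place of $A_x$ and $C^j_x$. This is the equation of $\E^1X$, which we call the \emph{mean equation}. Its adjoint process is denoted by $\bar\Phi$.

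\section{The Redrawing of the Terminal State}\label{sec:resampling}
By Lemma \ref{lem:steer}(i), a terminal state $\zeta\in L^2(\cG_t)$ can be reached from $\Pi_t\zeta$ at a cost that does not blow up as $t\to T$. We will use this to absorb an error at time $t$ by changing $\zeta$ without changing its conditional law. The first step is to sample from a random measure in such a way that $\Pi_t$ sees little more than its mean.

\begin{lemma}\label{lem:sample}
    Let $0\leq s<t<T$, let $\eta$ be $\cF_t$-measurable with finitely many values, and put $\cK:=\cG_s\vee\sigma(\eta)$. Let $\rho$ be a $\cK$-measurable random probability measure with $\E\int|y|^2\rho(\mathrm{d}y)<\infty$. Then for every $\delta>0$ there is $\Xi\in L^2(\cG_t)$ with
    \[
        \cL(\Xi\mid\cK)=\rho\qquad\text{and}\qquad\|\Pi_t(\Xi-\bar\rho)\|\leq\delta .
    \]
\end{lemma}
\begin{proof}
    We first construct the key. Let $\cK':=\cF^0_t\vee\cF^1_s\vee\sigma(\eta)\subset\cF_t$. The first coordinate of $W^1_t-W^1_s$ is Gaussian and independent of $\cF^0_t\vee\cF^1_s$. As $\eta$ takes finitely many values, Bayes' formula shows that its conditional law given $\cK'$ is still absolutely continuous. Inserting this coordinate into its conditional distribution function gives an $\cF_t$-measurable variable $\Gamma$ that is uniform on $[0,1)$ and independent of $\cK'$. Now $\cK$ is generated by $\cK'$ and the increments of $W^0$ after $t$, which are independent of $\cF_t$. Hence $\Gamma$ is independent of $\cK$.

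    Let $V$ be the first coordinate of $W^0_T-W^0_t$, and set
    \[
        U_m:=\Gamma+mV\pmod 1,\qquad m\in\mathbb{N}.
    \]
    Since $V$ is $\cK$-measurable, $U_m$ is uniform and independent of $\cK$. It is also $\cG_t$-measurable. Choose a $\cK\otimes\mathcal{B}([0,1))$-measurable $\Psi$ such that $\Psi(\omega,\cdot)$ maps Lebesgue measure to $\rho(\omega)$ (\cite{Kallenberg}, Lemma 3.22). Then $\Psi(U_m)\in L^2(\cG_t)$ has conditional law $\rho$ given $\cK$. It remains to show that
    \begin{equation}\label{eq:mixing}
        \Pi_t\Psi(U_m)\longrightarrow\Pi_t\int_0^1\Psi(u)\dd u\qquad\text{in }L^2\text{ as }m\to\infty .
    \end{equation}

    Both sides are linear in $\Psi\in L^2(\cK\otimes\mathcal{B}([0,1)))$, with operator norms bounded uniformly in $m$. By density we may take $\Psi(u)=\psi\, e^{2\pi ilu}$ with a bounded $\cK$-measurable $\psi$ and $l\in\mathbb{Z}$. The case $l=0$ is trivial. For $l\neq0$, write $\E[\Phi_{t,T}\psi\mid\cF_t\vee\sigma(V)]=h(\cdot,V)$ with an $\cF_t\otimes\mathcal{B}(\R)$-measurable $h$. The variable $V$ is independent of $\cF_t$ and has a density $f$, so
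    \[
        \Pi_t\Psi(U_m)=e^{2\pi il\Gamma}\int_\R h(\cdot,y)e^{2\pi ilmy}f(y)\dd y .
    \]
    This tends to zero almost surely by the Riemann--Lebesgue lemma. It is bounded by $\|\psi\|_\infty\E|\Phi_{t,T}|$, and \eqref{eq:mixing} follows.
\end{proof}

The size of the error that can be absorbed at time $t$ depends on the width of the target as predicted at that time. For a target $\nu$, let $\nu_t$ be the $\cF^0_t$-measurable random probability measure given by
\[
    \int\varphi\dd\nu_t=\E\Big[\int\varphi(\Phi_{t,T}y)\,\nu^\circ(\mathrm{d}y)\,\Big|\,\cF^0_t\Big].
\]
It has a finite first moment and mean zero. We define the \emph{predicted width}
\begin{equation}\label{eq:wt}
    w_t:=w(\nu_t).
\end{equation}
Since $|\Phi_{t,T}^*e|\geq1/|\Phi_{t,T}^{-1}|$ for unit vectors $e$, we have $w_t\geq\E[w(\nu)/|\Phi_{t,T}^{-1}|\mid\cF^0_t]$, where $|\cdot|$ is the operator norm. On $\{w_t\leq\delta\}$, Markov's inequality therefore gives conditional probability at least $\frac12$ to the event $\{w(\nu)/|\Phi_{t,T}^{-1}|\leq2\delta\}$. Hence
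\begin{equation}\label{eq:markov}
    \P(w_t\leq\delta)\leq2\,\P\big(w(\nu)\leq2\delta|\Phi_{t,T}^{-1}|\big),\qquad\delta>0 .
\end{equation}

The following lemma is the key step.
\begin{lemma}\label{lem:store}
    Let $s,t,\eta,\cK$ be as in Lemma \ref{lem:sample}, let $\Xi\in L^2(\cG_s)$ and $\epsilon\in(0,1]$. Let $\vartheta$ be a centered $\R^d$-valued random variable that is both $\cF_t$- and $\cK$-measurable, with $|\vartheta|\leq1/(2\sqrt d)$. Then for every $\delta>0$ there is $\Xi'\in L^2(\cG_t)$ such that
    \begin{align}
        &\cL(\Xi'\mid\cF^0_T)=(1-\epsilon)\cL(\Xi\mid\cF^0_T)+\epsilon\nu^\circ,\label{eq:store1}\\
        &\|\Xi'-(1-\epsilon)\Xi\|^2\leq3\epsilon\Big(\|\Xi\|^2+\E\int|y|^2\nu^\circ(\mathrm{d}y)\Big),\label{eq:store2}\\
        &\Big\|\Pi_t\big(\Xi'-(1-\epsilon)\Xi\big)-\frac{\epsilon w_t}{2}\,\vartheta\Big\|\leq\delta .\label{eq:store3}
    \end{align}
\end{lemma}
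\begin{proof}
    Let $e_1,\dots,e_d$ be the standard basis. On $\{w_t>0\}$ the function
    \[
        \lambda\mapsto\int\log\cosh(\lambda\cdot y)\,\nu_t(\mathrm{d}y)-\frac{w_t}{2}\,\lambda\cdot e_i
    \]
    is strictly convex and at least $\frac12w_t|\lambda|-\log2$. It has a unique minimizer $\lambda_i$, which is $\cF^0_t$-measurable. Put $\lambda_i=0$ on $\{w_t=0\}$. In both cases $g_i(y):=\tanh(\lambda_i\cdot y)$ satisfies
    \begin{equation}\label{eq:gi}
        \int y\,g_i(y)\,\nu_t(\mathrm{d}y)=\frac{w_t}{2}e_i .
    \end{equation}
    Write $\Phi=\Phi_{t,T}$ and define the tilted measure
    \[
        \rho(\mathrm{d}y):=\Big(1+\sum_{i=1}^d\vartheta_i\Big(g_i(\Phi y)-\int g_i(\Phi y')\,\nu^\circ(\mathrm{d}y')\Big)\Big)\nu^\circ(\mathrm{d}y).
    \]
    Since $\sum_i|\vartheta_i|\leq\frac12$, this is a $\cK$-measurable probability measure. Everything in it except $\vartheta$ is $\cF^0_T$-measurable, so $\E^1\rho=\nu^\circ$. As $\nu^\circ$ has mean zero,
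    \[
        \Phi\bar\rho=\sum_i\vartheta_i\int\Phi y\;g_i(\Phi y)\,\nu^\circ(\mathrm{d}y).
    \]
    For $\cF^0_T$-measurable variables, conditioning on $\cF_t$ is the same as conditioning on $\cF^0_t$. Thus \eqref{eq:gi} yields $\Pi_t\bar\rho=\frac12w_t\vartheta$.

    Now apply Lemma \ref{lem:sample} to the measure $(1-\epsilon)\delta_\Xi+\epsilon\rho$ and call the result $\Xi'$. Applying $\E^1$ to this measure gives \eqref{eq:store1}. Its mean is $(1-\epsilon)\Xi+\epsilon\bar\rho$, which gives \eqref{eq:store3}. Finally,
    \[
        \E\big[|\Xi'-(1-\epsilon)\Xi|^2\mid\cK\big]\leq\epsilon^2|\Xi|^2+2\epsilon\Big(|\Xi|^2+\int|y|^2\rho(\mathrm{d}y)\Big),
    \]
    and \eqref{eq:store2} follows.
\end{proof}

\section{The Construction of the Control and the Controllability Theorems}\label{sec:main}
We now apply Lemma \ref{lem:store} at each of the times $t_k$.

\begin{proposition}\label{prop:main}
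    Let Assumption \ref{ass:linear} and (R1)--(R3) hold. A target $\nu$ is reachable from every $x_0$ if
    \begin{equation}\label{eq:series}
        \sum_{k\geq1}2^{(r-1)k}\,\P\big(w_{t_k}\leq k^52^{-k/2}\big)<\infty .
    \end{equation}
\end{proposition}
\begin{proof}
    By the \emph{linear equation with inputs} $(\alpha,\beta)$ we mean \eqref{eq:state} with $B$ replaced by a given process $\beta$. Its solution depends linearly and continuously on $(x_0,\alpha,\beta)$ in the $L^2$-norms. A sequence is called \emph{negligible} if it is $O(2^{-qk})$ for every $q$. Put $p_k:=1-(k+1)^{-2}$ for $k\geq0$, and for $k\geq1$
    \[
        b_k:=p_k-p_{k-1},\qquad\epsilon_k:=\frac{b_k}{p_k},\qquad\ell_k:=k2^{-k/2},\qquad S_k:=\Big\{w_{t_k}\geq\frac{8\sqrt d\,\ell_k}{b_k}\Big\}\in\cF^0_{t_k}.
    \]
    Then $\epsilon_1=1$ and $p_{k-1}=(1-\epsilon_k)p_k$. Both $b_k$ and $\epsilon_k$ are of exact order $k^{-3}$. Hence \eqref{eq:series} gives
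    \begin{equation}\label{eq:series2}
        \sum_k2^{(r-1)k}\,\P(S_k^c)<\infty .
    \end{equation}

    \emph{Step 1: The mean.} By Lemma \ref{lem:steer} for the mean equation, the sum of two $\cF^0$-adapted controls steers $\E x_0$ to $\bar\nu$. By Lemma \ref{lem:steer}(ii), a centered control steers $x_0-\E x_0$ to $0$. Let $\alpha^0$ be the sum of all three. The solution $X^0$ of the linear equation with inputs $(\alpha^0,0)$, started in $x_0$, satisfies $X^0_T=\bar\nu$.

    \emph{Step 2: The induction.} Put $\Xi_0=0$. For $k\geq1$ we construct $\Xi_k\in L^2(\cG_{t_k})$ with $\cL(\Xi_k\mid\cF^0_T)=\nu^\circ$, and a centered control $\alpha^k$ that vanishes before $t_k$.

    Suppose that $\Xi_{k-1}$ and $\alpha^0,\dots,\alpha^{k-1}$ are given. On $[0,t_k]$, let $X$ solve \eqref{eq:state} with the control $\alpha=\alpha^0+\dots+\alpha^{k-1}$, and put $\beta_s:=B(s,X_s,\mu_s,\alpha_s)$. Later steps do not change these processes on $[0,t_k]$. Let $X^k$ vanish on $[0,t_{k-1}]$ and solve
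    \[
        \mathrm{d}X^k_s=A_xX^k_s\dd s+\sum_jC^j_xX^k_s\dd W^{0,j}_s+\beta_s\dd W^1_s\qquad\text{on }I_k .
    \]
    This process is centered, since $\E^1X^k$ solves a homogeneous linear SDE started in $0$. The error caused by the noise on $I_k$ is $\Delta_k:=X^k_{t_k}$.

    Choose an $\cF_{t_k}$-measurable $\eta_k$ with finitely many values such that
    \[
        |\eta_k|\leq\ell_k\qquad\text{and}\qquad\|\eta_k-\Delta_k\one_{\{|\Delta_k|\leq\ell_k\}}\|\leq2^{-k^2}.
    \]
    Define
    \[
        \vartheta_k:=\one_{S_k}\frac{2}{b_kw_{t_k}}\big(\eta_k-\E^1\eta_k\big).
    \]
    This variable is centered and $\cF^0_{t_k}\vee\sigma(\eta_k)$-measurable, and $|\vartheta_k|\leq1/(2\sqrt d)$ by the definition of $S_k$. Let $\Xi_k$ be given by Lemma \ref{lem:store} with $s=t_{k-1}$, $t=t_k$, the data $\eta_k,\Xi_{k-1},\epsilon_k,\vartheta_k$, and $\delta=2^{-k^2}$. By \eqref{eq:store1} its conditional law is $\nu^\circ$; for $k=1$ this uses $\epsilon_1=1$.

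    The variable
    \[
        D_k:=p_k\Xi_k-p_{k-1}\Xi_{k-1}=p_k\big(\Xi_k-(1-\epsilon_k)\Xi_{k-1}\big)
    \]
    is centered and lies in $L^2(\cG_{t_k})$. By \eqref{eq:store2} and \eqref{eq:store3},
    \begin{equation}\label{eq:Dk}
        \|D_k\|\leq Kk^{-3/2},\qquad\big\|\Pi_{t_k}D_k-\one_{S_k}(\eta_k-\E^1\eta_k)\big\|\leq2^{-k^2}.
    \end{equation}
    The part of the error that has not been absorbed is $\xi_k:=\Delta_k-\Pi_{t_k}D_k$, which is again centered.

    Let $\alpha^{k,1}$ be the control of Lemma \ref{lem:steer}(i) that steers $\Pi_{t_k}D_k$ to $D_k$ on $[t_k,T]$. Let $\alpha^{k,2}$ be the control of Lemma \ref{lem:steer}(ii) that steers $\xi_k$ to $0$ on $I_{k+1}$. Extend both by zero, set $\alpha^k:=\alpha^{k,1}+\alpha^{k,2}$, and continue $X^k$ on $[t_k,T]$ by \eqref{eq:noisefree} with this control. As $X^k$ is centered, it solves the linear equation with inputs $(\alpha^k,\beta\one_{I_k})$, and
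    \begin{equation}\label{eq:Xk}
        X^k_0=0,\qquad X^k_T=D_k .
    \end{equation}

    \emph{Step 3: The energy.} Write $\Delta_k=L_k+L_k'$ with $L_k:=\int_{I_k}\beta\dd W^1$. Since $\beta$ is bounded, the BDG and Gronwall inequalities give, for all $q\geq2$,
    \[
        \E\sup_{I_k}|X^k|^q\leq K_q2^{-qk/2}\qquad\text{and then}\qquad\E|L'_k|^q\leq K_q2^{-qk}.
    \]
    The exponential martingale inequality gives $\P(|L_k|>\ell_k/2)\leq Ke^{-k^2/K}$. Hence $\P(|\Delta_k|>\ell_k)$ is negligible, and by Cauchy--Schwarz so is $\|\Delta_k-\eta_k\|$. Since $\Delta_k$ is centered,
    \[
        \|\Delta_k-(\eta_k-\E^1\eta_k)\|\leq\|\Delta_k-\eta_k\| .
    \]
    Together with \eqref{eq:Dk}, this shows that $\|\xi_k-\one_{S_k^c}\Delta_k\|$ is negligible.

    As $S_k\in\cG_0$, the It\^o isometry in the filtration $\cG$ gives $\E[\one_{S_k^c}|L_k|^2]\leq K2^{-k}\P(S_k^c)$. Moreover,
    \[
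        \E[\one_{S_k^c}|L_k'|^2]\leq2^{-k}\P(S_k^c)+\E\big[|L'_k|^2\one_{\{|L'_k|^2>2^{-k}\}}\big],
    \]
    and the last term is negligible. By Lemma \ref{lem:steer}(ii) we conclude that
    \begin{equation}\label{eq:energy}
        \|\alpha^{k,2}\|^2\leq K2^{rk}\|\xi_k\|^2\leq K2^{(r-1)k}\,\P(S_k^c)+K2^{-k}.
    \end{equation}
    The controls $\alpha^{k,2}$ live on disjoint time intervals, so their sum converges in $L^2$ by \eqref{eq:series2}. The sum of the $\alpha^{k,1}$ converges absolutely by \eqref{eq:Dk}. Thus $\alpha:=\sum_{k\geq0}\alpha^k$ is admissible.

    \emph{Step 4: The terminal law.} The solution $X$ of \eqref{eq:state} with control $\alpha$ solves the linear equation with inputs $(\alpha,\beta)$. The process $X^0+\dots+X^m$ solves it with inputs $(\alpha^0+\dots+\alpha^m,\beta\one_{[0,t_m]})$, and these converge to $(\alpha,\beta)$. By \eqref{eq:Xk} and $p_m\to1$,
    \[
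        X_T=\lim_{m\to\infty}(\bar\nu+p_m\Xi_m)=\lim_{m\to\infty}(\bar\nu+\Xi_m)\qquad\text{in }L^2 .
    \]
    Each $\bar\nu+\Xi_m$ has conditional law $\nu$. Therefore $\E[\W_2(\mu_T,\nu)^2]\leq\|X_T-\bar\nu-\Xi_m\|^2\to0$.
\end{proof}

We obtain the analogue of Peng's theorem for conditional laws.
\begin{theorem}[Rank Criterion]\label{thm:rank}
    Under Assumptions \ref{ass:basic} and \ref{ass:linear}, the following are equivalent.
    \begin{enumerate}[(i)]
        \item For every law of $x_0$ in $\cP_2(\R^d)$, every target whose width is bounded below by a positive constant is reachable.
        \item The conditions (R1), (R2) and (R3) hold.
    \end{enumerate}
    In this case, every target with $\E[w(\nu)^{-q}]<\infty$ for some $q>2(r-1)$ is reachable.
\end{theorem}
\begin{proof}
    Assume (ii) and the moment condition, and fix $q'$ with $2(r-1)<q'<q$. By H\"older's inequality, the $q'$-th moment of $|\Phi_{t,T}^{-1}|/w(\nu)$ is bounded uniformly in $t$. So \eqref{eq:markov} gives
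    \[
        \P(w_{t_k}\leq k^52^{-k/2})\leq Kk^{5q'}2^{-q'k/2},
    \]
    and Proposition \ref{prop:main} applies. This proves the last statement, and hence (i).

    Now assume (i). Suppose that (R1) fails, and let $J\in\R^{d\times d_0}$ have Frobenius norm one and be orthogonal to the range of $C_u$. Let $\nu$ be the normal law with covariance $I$ and mean $\int_0^T(T-s)^{-1/4}J\dd W^0_s$. If $X$ reaches $\nu$, then
    \[
        \E[X_T\cdot J(W^0_T-W^0_t)]=\E[\bar\nu\cdot J(W^0_T-W^0_t)]=\tfrac43(T-t)^{3/4}.
    \]
    Let $a$ and $c$ be the drift and the common noise coefficient of $X$. The left-hand side also equals
    \[
        \E\Big[\int_t^Ta_s\dd s\cdot J(W^0_T-W^0_t)\Big]+\E\int_t^T\langle J,c_s\rangle\dd s .
    \]
    The first term is at most $(T-t)\|a\|$. In $\langle J,c_s\rangle$ the control drops out, so the second term is $O(T-t)$ as well. This is a contradiction for $t\to T$.

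    Suppose next that (R2) fails. Let $V$ be a proper invariant subspace containing the range of $G$, and let $e\perp V$ be a unit vector. The process $\Phi$ takes values in the unital algebra generated by $M_0,\dots,M_{d_0}$, so $e^*\Phi_{0,s}G=0$. For any control, $X-\E^1X$ solves \eqref{eq:bsde} for some $(z,v)$, with an additional term $\beta\dd W^1$. By \eqref{eq:duality},
    \[
        \|e\cdot(x_0-\E x_0)\|\leq K\|X_T-\E^1X_T\| .
    \]
    Hence a normal law with sufficiently small covariance is not reachable from a standard normal $x_0$.

    If (R3) fails, the same argument for the mean equation gives a unit vector $e$ with $e\cdot\E x_0=\E[e^*\bar\Phi_{0,T}\bar\nu]$ for every reachable $\nu$. Then the standard normal law is not reachable from $x_0=e$.
\end{proof}

\begin{remark}
    The argument for (R1) only uses that $\E|\langle J,c_s\rangle|$ is bounded. So the Gaussian target used there is never reachable when $C$ is bounded, as it is in \cite{SS}. Exact controllability requires an unbounded common noise coefficient.
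\end{remark}

We turn to the nonlinear case. Here the predicted width is understood with $\Phi=I$, that is,
\[
    w_t=w\big(\E[\nu^\circ\mid\cF^0_t]\big).
\]

\begin{theorem}[Width Criterion]\label{thm:nonlinear}
    Let Assumptions \ref{ass:basic} and \ref{ass:full} hold, let $x_0$ be arbitrary and let $\nu$ be a target.
    \begin{enumerate}[(i)]
        \item If $\sum_k\P(w_{t_k}\leq k^52^{-k/2})<\infty$, then $\nu$ is reachable. In particular, $\nu$ is reachable if
        \begin{equation}\label{eq:log}
            \E\Big[\log^+\frac1{w(\nu)}\Big]<\infty .
        \end{equation}
        \item Let $BB^*\geq\kappa I$ with $\kappa>0$, and put $\delta:=\frac12\sqrt{\kappa T/\pi}$. If $\nu$ is reachable, then
        \[
            \sum_k\P(w_{t_k}\leq\delta2^{-k/2})<\infty .
        \]
        \item Let $BB^*\geq\kappa I$ with $\kappa>0$, and let $\nu^\circ$ be $\cF^0_t$-measurable for some $t<T$. Then $\nu$ is reachable if and only if \eqref{eq:log} holds.
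    \end{enumerate}
\end{theorem}
\begin{proof}
    For (i), consider the equation
    \[
        \mathrm{d}X_t=a_t\dd t+B\big(t,X_t,\mu_t,\Upsilon(t,X_t,\mu_t,a_t,c_t)\big)\dd W^1_t+c_t\dd W^0_t
    \]
    with control $(a,c)$. It satisfies Assumptions \ref{ass:basic} and \ref{ass:linear}. With the right inverse $z\mapsto(0,z)$, the matrices $\bar M_0,M_0,\dots,M_{d_0}$ vanish and $GG^*=I$. So (R1)--(R3) hold, $\Phi=I$ and $r=1$. Proposition \ref{prop:main} provides a control $(a,c)$ that reaches $\nu$. Then $\alpha_t:=\Upsilon(t,X_t,\mu_t,a_t,c_t)$ is admissible, and the same $X$ solves \eqref{eq:state}. Finally, \eqref{eq:log} is equivalent to $\sum_k\P(w(\nu)\leq2^{-k/4})<\infty$, and this implies the series condition by \eqref{eq:markov}.

    For (ii), write $\mathrm{d}X=a\dd s+\beta\dd W^1+c\dd W^0$ for a state that reaches $\nu$. Fix $k$. Let $e$ be an $\cF^0_{t_k}$-measurable unit vector at which the minimum defining $w_{t_k}$ is attained, and let $S:=\{w_{t_k}\leq\delta2^{-k/2}\}$. Then
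    \begin{equation}\label{eq:thin}
        \E\big[\one_S|e\cdot(X_T-\bar\nu)|\big]=\E[\one_Sw_{t_k}]\leq\delta2^{-k/2}\,\P(S).
    \end{equation}
    The process
    \[
        \widetilde W_s:=\int_{t_k}^s\frac{\beta^*e}{|\beta^*e|}\cdot\mathrm{d}W^1,\qquad s\in I_{k+1},
    \]
    is a Brownian motion for both $\cF$ and $\cG$. The variable $\theta:=\operatorname{sign}\widetilde W_{t_{k+1}}$ can be written as $\int_{I_{k+1}}h\dd\widetilde W$, where $h$ is $\cF$-adapted and $h\geq0$ because the sign is nondecreasing. Moreover,
    \[
        \E\Big[\int_{I_{k+1}}h\dd s\,\Big|\,\cF_{t_k}\Big]=\E|\widetilde W_{t_{k+1}}|=\sqrt{T/\pi}\;2^{-k/2}.
    \]
    The variable $\one_S\theta$ is orthogonal to $L^2(\cG_{t_k})$ and to stochastic integrals against $W^0$. Consequently,
    \begin{align*}
        \E[\one_S\theta\,e\cdot(X_T-\bar\nu)]
        &=\E\Big[\one_S\int_{I_{k+1}}h|\beta^*e|\dd s\Big]+\E\Big[\one_S\theta\int_{t_k}^Te\cdot a\dd s\Big]\\
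        &\geq2\delta2^{-k/2}\,\P(S)-\P(S)^{1/2}\Big\|\int_{t_k}^T|a|\dd s\Big\| .
    \end{align*}
    Comparing with \eqref{eq:thin}, we get $\delta^2\P(S)\leq2^k\|\int_{t_k}^T|a|\dd s\|^2$. This is summable in $k$ by \eqref{eq:hardy}.

    In the situation of (iii), $w_{t_k}=w(\nu)$ for all large $k$. The series in (ii) then converges only if \eqref{eq:log} holds, and (i) gives the converse.
\end{proof}

\begin{remark}
    Let $B$ be uniformly elliptic in Theorem \ref{thm:nonlinear}.
    \begin{enumerate}[(i)]
        \item A deterministic $\nu\in\cP_2(\R^d)$ is reachable if and only if it is not concentrated on a hyperplane. For $d=1$, only the Dirac measures are excluded.
        \item Every probability measure on $\cP_2(\R^d)$ is the distribution of an $\cF^0_{T/2}$-measurable random measure. So \eqref{eq:log} is the weakest sufficient condition that depends only on the distribution of the target.
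        \item We do not decide reachability for targets that satisfy the series condition in (ii) but not the one in (i).
    \end{enumerate}
\end{remark}

\section{The Case of Uncontrolled Common Noise}\label{sec:drift}
To see what is gained by controlling $C$, we consider the standard model
\begin{equation}\label{eq:driftonly}
    \mathrm{d}X_t=\alpha_t\dd t+\mathrm{d}W^1_t+C\dd W^0_t,\qquad X_0=x_0,
\end{equation}
with a constant matrix $C$. Let $\gamma_\tau$ be the centered normal law with covariance $\tau I$; we identify measures with their densities. We write $\Ent(\rho)=\int\rho\log\rho$ for the entropy, which is $+\infty$ if $\rho$ has no density, $H(\cdot\mid\cdot)$ for the relative entropy, and $\mathcal{I}(\rho)=\int|\nabla\log\rho|^2\dd\rho$ for the Fisher information.

We use F\"ollmer's theorem (\cite{Follmer}, see also \cite{Lehec}). If $u$ is $\cF^1$-progressive and $\rho$ is the law of $W^1_T+\int_0^Tu\dd s$, then
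\begin{equation}\label{eq:follmer}
    H(\rho\mid\gamma_T)\leq\tfrac12\|u\|^2 .
\end{equation}
For every $\rho$ of finite relative entropy, equality is attained by a feedback drift. This feedback is smooth for $t<T$, so the drift is adapted to $W^1$.

For a target $\nu$, let $\tilde\nu$ be its translate by $-CW^0_T$, and put
\[
    \mathfrak{d}_k^2:=\inf\big\{\E[\W_2(\tilde\nu,\rho)^2]:\ \rho\text{ is an }\cF^0_{t_k}\text{-measurable random measure}\big\}.
\]

\begin{theorem}\label{thm:drift}
    A target $\nu$ is reachable for \eqref{eq:driftonly} if and only if
    \[
        \E[\Ent(\nu)]<\infty\qquad\text{and}\qquad\sum_{k\geq1}2^k\mathfrak{d}_k^2<\infty .
    \]
\end{theorem}
\begin{proof}
    Passing to $X-CW^0$, we may assume $C=0$ and $\tilde\nu=\nu$.

    Let $\alpha$ reach $\nu$. For fixed $\omega^0$, apply \eqref{eq:follmer} to $u=\alpha+x_0/T$. Since $\Ent(\nu)\leq H(\nu\mid\gamma_T)+K$, the first condition follows. The conditional law of $X_{t_k}+W^1_T-W^1_{t_k}$ given $\cF^0_T$ is $\cF^0_{t_k}$-measurable. Hence $\mathfrak{d}_k\leq\|\int_{t_k}^T\alpha\dd s\|$, and \eqref{eq:hardy} gives the second condition.

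    Conversely, assume both conditions. Put $\rho^0:=\delta_0$, and for $k\geq1$ choose $\cF^0_{t_k}$-measurable $\rho^k$ with $\E[\W_2(\nu,\rho^k)^2]\leq\mathfrak{d}_k^2+4^{-k}$. Then $\rho^k\to\nu$ almost surely, and
    \[
        \mathcal{A}:=\sum_{k\geq1}\frac{\W_2(\rho^{k-1},\rho^k)^2}{t_{k+1}-t_k}
    \]
    has finite expectation. Select $\cF^0_{t_k}$-measurable optimal couplings $\pi^k$ of $\rho^{k-1}$ and $\rho^k$ (\cite{Villani}, Corollary 5.22). For $t\in I_{k+1}$, let $y_t$ move at constant speed from $y$ to $y'$, and let $\rho_t$ be the law of $y_t$ under $\pi^k(\mathrm{d}y,\mathrm{d}y')$. This defines an adapted curve on $[t_1,T)$ with $\W_2(\rho_t,\nu)^2\leq(T-t)\mathcal{A}$. Set
    \[
        m_t:=\rho_t*\gamma_{T-t},\qquad v_t(x):=\frac1{m_t(x)}\int\frac{y'-y}{t_{k+1}-t_k}\,\gamma_{T-t}(x-y_t)\,\pi^k(\mathrm{d}y,\mathrm{d}y').
    \]
    Jensen's inequality gives $\int_{t_1}^T\int|v_t|^2\dd m_t\dd t\leq\mathcal{A}$. With $a:=v+\nabla\log m$, differentiation gives
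    \begin{equation}\label{eq:fp}
        \partial_tm=-\tfrac12\Delta m-\operatorname{div}(mv)=\tfrac12\Delta m-\operatorname{div}(ma).
    \end{equation}

    We have $\mathcal{I}(m_t)\leq d/(T-t)$. The chain rule for the entropy (\cite{AGS}, Chapter 10) therefore applies before time $T$ and yields
    \[
        \frac{\mathrm{d}}{\mathrm{d}t}\Ent(m_t)=\frac12\mathcal{I}(m_t)+\int v_t\cdot\nabla\log m_t\dd m_t\geq\frac14\mathcal{I}(m_t)-\int|v_t|^2\dd m_t .
    \]
    The HWI inequality \cite{OV} states that $\Ent(m)-\Ent(m')\leq\mathcal{I}(m)^{1/2}\,\W_2(m,m')$. Convolution increases neither $\Ent$ nor $\W_2$, so with $m'=\nu*\gamma_{T-t}$ we get
    \[
        \Ent(m_t)\leq\Ent(\nu)+\sqrt{d\mathcal{A}}.
    \]
    Since $m_{t_1}=\gamma_{T/2}$, integration in time gives
    \[
        \frac14\int_{t_1}^T\mathcal{I}(m_t)\dd t\leq\Ent(\nu)-\Ent(\gamma_{T/2})+\sqrt{d\mathcal{A}}+\mathcal{A}.
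    \]
    It follows that $\E\int_{t_1}^T\int|a_t|^2\dd m_t\dd t<\infty$.

    Let $Y=W^1$ on $[0,t_1]$, so that $Y_{t_1}$ has law $m_{t_1}$. Afterwards let $\mathrm{d}Y_t=a_t(Y_t)\dd t+\mathrm{d}W^1_t$. The field $a$ is $\cF^0$-adapted and locally Lipschitz in $x$, uniformly on each $I_{k+1}$. So there is a pathwise unique adapted solution up to a possible explosion. For fixed $\omega^0$, the superposition principle (\cite{Trevisan}, Theorem 2.5) applies to \eqref{eq:fp} because $|a|$ is integrable against $m_t\dd t$. It gives a weak solution with marginals $m_t$. By pathwise uniqueness, $Y$ does not explode and has conditional marginals $m_t$.

    Thus the drift of $Y$ is square integrable, and $Y_T$ has conditional law $\lim_{t\to T}m_t=\nu$. The process $X_t:=Y_t+(1-t/T)x_0$ is the required state.
\end{proof}

\begin{remark}
    The second condition is a measure-valued form of the criterion of \cite{BSV}. For deterministic $\nu$, a comparison of the means gives $\mathfrak{d}_k^2\geq\operatorname{tr}(CC^*)\,T2^{-k}$. So for $C\neq0$ no deterministic target is reachable. Once $C$ is controlled, every one that is not concentrated on a hyperplane is reachable.
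\end{remark}

\section{A Simple Example}\label{sec:example}
We close with the model
\begin{equation}\label{eq:simple}
    \mathrm{d}X_t=a_t\dd t+\mathrm{d}W^1_t+c_t\dd W^0_t,\qquad X_0=0,
\end{equation}
with control $(a,c)$. For deterministic targets, the construction of Section \ref{sec:main} identifies the least drift energy. We write $\rho\preceq\nu$ for the convex order, that is, $\int\varphi\dd\rho\leq\int\varphi\dd\nu$ for all convex $\varphi$.

\begin{proposition}\label{prop:energy}
    Let $\nu\in\cP_2(\R^d)$ be deterministic with $w(\nu)>0$. Then, for \eqref{eq:simple},
    \[
        \inf\big\{\tfrac12\|a\|^2:\ (a,c)\text{ is admissible and reaches }\nu\big\}=\inf_{\rho\preceq\nu}H(\rho\mid\gamma_T).
    \]
\end{proposition}
\begin{proof}
    If $(a,c)$ reaches $\nu$, then
    \[
        \E[X_T\mid\cF^1_T]=W^1_T+\int_0^T\E[a_s\mid\cF^1_s]\dd s .
    \]
    By Jensen's inequality the law $\rho$ of this variable satisfies $\rho\preceq\nu$, and \eqref{eq:follmer} gives $H(\rho\mid\gamma_T)\leq\frac12\|a\|^2$.

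    Conversely, let $\rho\preceq\nu$ have finite relative entropy. Take $Y_t=W^1_t+\int_0^tu\dd s$, adapted to $W^1$, such that $Y_T$ has law $\rho$ and $\frac12\|u\|^2=H(\rho\mid\gamma_T)$. Let $Z_t:=(T-t)\int_0^t(T-s)^{-1}\dd W^1_s$ be the Brownian bridge. Fix $m$, and with $p_m$ from the proof of Proposition \ref{prop:main} set
    \[
        X_t:=p_mY_t+(1-p_m)\big(Z_t+\tfrac tT\bar\nu\big),\qquad t\leq t_m .
    \]
    This solves \eqref{eq:simple} with $c=0$. The drift of $Z$ has squared norm $O(m)$ on $[0,t_m]$, and $(1-p_m)^2m\to0$. So the norm of the drift of $X$ on $[0,t_m]$ tends to $\|u\|$. Moreover,
    \[
        X_{t_m}-\bar\nu-p_m\E[Y_T-\bar\nu\mid\cF_{t_m}]=(1-p_m)(Z_{t_m}-2^{-m}\bar\nu)-p_m\E\Big[\int_{t_m}^Tu\dd s\,\Big|\,\cF_{t_m}\Big]
    \]
    has norm $o(2^{-m/2})$.

    Let $\eta$ be the conditional expectation of $Y_T-\bar\nu$ given a finite sub-$\sigma$-algebra of $\cF^1_{t_m}$, chosen so that $\|\eta-\E[Y_T-\bar\nu\mid\cF_{t_m}]\|\leq2^{-m}$. Then $\cL(\eta)\preceq\nu^\circ$. By Strassen's theorem \cite{Strassen} there are probability measures $\rho_y$ with mean $y$ and $\E[\rho_\eta]=\nu^\circ$. Apply Lemma \ref{lem:sample} with $s=0$ and $t=t_m$ to $\rho_\eta$. As $\eta$ is independent of $\cF^0_T$, we obtain $\Xi_m\in L^2(\cG_{t_m})$ with
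    \[
        \cL(\Xi_m\mid\cF^0_T)=\nu^\circ\qquad\text{and}\qquad\|\Pi_{t_m}\Xi_m-\eta\|\leq2^{-m}.
    \]

    In this model the controls of Lemma \ref{lem:steer}(i) have no drift component. Without idiosyncratic noise, Lemma \ref{lem:steer} therefore steers $X_{t_m}$ to $\bar\nu+p_m\Xi_m$ with a drift of norm $o(1)$. Now carry out Steps 2--4 of the proof of Proposition \ref{prop:main} for $k>m$. The resulting control reaches $\nu$. For large $m$ we have $S_k=\Omega$ for all $k>m$, and the constant in \eqref{eq:energy} does not depend on $m$. So these steps add a drift of squared norm $O(2^{-m})$. Letting $m\to\infty$ finishes the proof.
\end{proof}

For $d=1$ and $\nu=\frac12(\delta_{-1}+\delta_1)$, the measures $\rho\preceq\nu$ are those on $[-1,1]$ with mean zero. The infimum of the relative entropy is attained by $\gamma_T$ conditioned on $[-1,1]$ and equals
\[
    -\log\P(|W^1_T|\leq1).
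\]
So splitting the population exactly between the two endpoints has the same infimal drift energy as merely bringing it into the interval.

Finally, the measurability assumption in Theorem \ref{thm:nonlinear}(iii) cannot be dropped. Take $d=2$ in \eqref{eq:simple}, fix $\lambda>0$, and let
\[
    V_t:=\int_0^t(T-s)^{\lambda-1/2}\dd W^{0,1}_s,\qquad\nu:=\tfrac12\big(\delta_{(1,V_T)}+\delta_{-(1,V_T)}\big).
\]
This target lies on a random line, so $w(\nu)=0$. Its predicted width is
\[
    w_t=\min_{|e|=1}\E\big[|e_1+e_2V_T|\,\big|\,\cF^0_t\big].
\]
The increment $V_T-V_t$ is normal with standard deviation $\sigma_t:=(T-t)^\lambda/\sqrt{2\lambda}$. Choosing $e\perp(1,V_t)$ shows $w_t\leq\sigma_t$. On the other hand, the conditional expectation is at least $\max\{|e_1+e_2V_t|,\sqrt{2/\pi}\,|e_2|\sigma_t\}$, and $1\leq|e_1+e_2V_t|+|e_2|(1+|V_t|)$. Hence
\[
    \frac{\sigma_t}{K(1+|V_t|)}\leq w_t\leq\sigma_t .
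\]
By Theorem \ref{thm:nonlinear}(i) and Markov's inequality, $\nu$ is reachable for $\lambda<\frac12$. By Theorem \ref{thm:nonlinear}(ii), it is not reachable for $\lambda>\frac12$. Thus a target on a line can be reached if the direction of the line stays sufficiently uncertain until the end.

\end{document}
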